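# Comparative concept similarity from Prototypes: Definability over Euclidean Spaces and Lattice Minspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which concepts the logic of comparative concept similarity $\mathcal{CSL}$ can define from finitely many prototypes, that is, from names of points and without concept variables. We first show that no ball is definable in the Euclidean space $\mathbb R^n$, $n\ge2$, however the prototypes are chosen and however deeply the comparisons are nested. We next allow prototypes to lie in additional dimensions. One such dimension suffices for a ball, two suffice for every semialgebraic set, and no other set is ever definable. Finally we consider the lattices $\mathbb Z^N$ with the Euclidean distance, which are minspaces. A subset of $\mathbb N^k$ is definable in some such lattice exactly when it belongs to the linear time hierarchy.

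## 1 Introduction

The logic $\mathcal{CSL}$ of Sheremet, Tishkovsky, Wolter and Zakharyaschev [12,13] has a single non-Boolean connective: $A\leftleftarrows B$ denotes the objects that are closer to $A$ than to $B$. One of its purposes is to define concepts from prototypes. Alenda, Olivetti and Schwind [1] open their study of the logic with an example of this kind, taken from [12] and set in a colour space such as RGB:

$$\mathit{Reddish}\equiv\{\mathit{Red}\}\leftleftarrows\{\mathit{Green},\dots,\mathit{Black}\}.$$

This concept is a Voronoi cell, as in Gärdenfors's account of prototypes [6]. A terminology, however, can use defined concepts in further definitions, and curved boundaries then appear. It is natural to ask *which concepts can be obtained in this way*. A first test is the simplest concept of absolute similarity,

> the colours within distance $r$ of $\mathit{Red}$.

Can it be defined by comparisons alone, if we may choose any finite stock of prototypes?

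Earlier work on $\mathcal{CSL}$ has concentrated on valid formulas. The logic is ExpTime-complete over several general classes of spaces [12,14]. It is axiomatised in [14] and, over minspaces, in [1]. Over finite subspaces of the reals it is undecidable [12], and over the real line it is not recursively enumerable [14]. These last results encode Diophantine equations by means of concept variables, whose extensions are chosen by the model. In our question the space is fixed and the only primitive concepts are points. To the best of our knowledge this question has not been considered before.

We obtain three results.

1. No ball is definable from prototypes in $\mathbb R^n$, $n\ge2$. This remains true even if every ellipsoid other than a ball is supplied as a primitive concept (Section 3).
2. A subset of $\mathbb R^k$ is definable from prototypes in $\mathbb R^{k+2}$ iff it is semialgebraic (Section 4). With two extra dimensions, $\leftleftarrows$ therefore defines everything that first-order logic with parameters defines in the real field.
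3. A subset of $\mathbb N^k$ is definable from prototypes in one of the minspaces $\mathbb Z^N$ iff it belongs to the linear time hierarchy (Section 5). Here $N$ may depend on the set.

The first result rests on an invariant that lies at infinity in complex projective space. The other two are proved by explicit constructions.

## 2 Concepts defined from prototypes

Let $(\Delta,d)$ be a metric space. We put $d(x,A)=\inf_{a\in A}d(x,a)$, with $d(x,\emptyset)=\infty$, and

$$A\leftleftarrows B=\{x\in\Delta\mid d(x,A)<d(x,B)\}.$$

The space is a *minspace* if the infimum is attained for every $x$ and every non-empty $A$. We always give $\mathbb R^N$ and $\mathbb Z^N$ the Euclidean distance. The lattice $\mathbb Z^N$ is a minspace. In $\mathbb R^N$ the infimum is attained for closed sets.

**Definition 1 (Definable concept).** $\mathrm{Def}(\Delta)$ is the least family of subsets of $\Delta$ that contains the singletons and is closed under complement, intersection and $\leftleftarrows$. Its members are called *definable*.

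These are the extensions of $\mathcal{CSL}$-formulas in which each variable is interpreted by a single point, its *prototype*.

**Definition 2 (Hidden dimensions).** A set $S\subseteq\mathbb R^k$ is *definable with $h$ hidden dimensions* if $S\times\{0\}^h\in\mathrm{Def}(\mathbb R^{k+h})$.

A set is *semialgebraic* if it is a Boolean combination of sets given by real polynomial inequalities. A manifold or map is *Nash* if it is semialgebraic and analytic. We write $\overline A$ for the closure of $A$ and $\partial A$ for its boundary. We use the following standard facts [3].

- Semialgebraic sets are closed under first-order definitions and admit semialgebraic choice functions.
- Each semialgebraic set is a finite union of connected Nash manifolds. A semialgebraic map on a Nash manifold is Nash outside a set of smaller dimension.
- For non-empty semialgebraic $A\subseteq\mathbb R^N$, we have $\dim(\overline A\setminus A)<\dim A$ and $\dim\partial A<N$.

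**Lemma 1.**

1. *$\mathrm{Def}(\mathbb R^N)$ consists of semialgebraic sets. It is invariant under similarity transformations, contains all half-spaces and affine subspaces, and is closed under taking closures.*
2. *Let $C,T$ be definable, with $C$ closed, and suppose that each $x\in T$ has a unique nearest point $\pi(x)$ in $C$. If $A\subseteq C$ is definable, then so is $\{x\in T\mid\pi(x)\in A\}$.*

*Proof.* 1. The connectives are first-order definable and commute with similarities. Every open half-space has the form $\{p\}\leftleftarrows\{q\}$. Finally $\overline A=\neg(\mathbb R^N\leftleftarrows A)$.

2. If $A$ is closed, the set in question is $T\setminus(C\leftleftarrows A)$. In general, write $A=\overline A\setminus(\overline A\setminus A)$ and use induction on $\dim A$. ∎

Taking for $C$ an affine subspace $L$ and $T=\mathbb R^N$, we see that the cylinder $A+L^\perp$ over a definable $A\subseteq L$ is definable.

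## 3 Undefinability of Balls

Throughout this section $n\ge2$. The product $u\cdot v=\sum u_iv_i$ is extended bilinearly, without conjugation, to complex vectors.

**Definition 3 (Circularity).** A non-zero polynomial $P\in\mathbb R[x_1,\dots,x_n]$ is *circular* if its homogeneous part of top degree, $P_{\rm top}$, is divisible by $x\cdot x$. A semialgebraic set is *non-circular* if its boundary lies in the zero set of a non-zero polynomial that is not circular.

Geometrically, $P$ is circular when the projective closure of its complex zero set contains the *absolute quadric*

$$Q=\{x_0=0,\ x\cdot x=0\}\subseteq\mathbb P^n(\mathbb C).$$

For $n=2$ the quadric $Q$ consists of the two classical circular points.

**Theorem 1.** *The non-circular subsets of $\mathbb R^n$ include the singletons and are closed under complement, intersection and $\leftleftarrows$.*

The proof has two parts. We first show that each hypersurface in the boundary of $A\leftleftarrows B$ acts as a mirror, reflecting rays normal to $\partial A\cup\partial B$ into rays of the same kind. We then show that such a mirror can be circular only if $\partial A\cup\partial B$ is.

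Let $\Sigma\subseteq\mathbb R^n$ be a connected Nash hypersurface. The complex polynomials vanishing on $\Sigma$ form a prime ideal of height one, stable under conjugation. This ideal is generated by a real polynomial $F$, irreducible over $\mathbb C$, which we call the *equation* of $\Sigma$. To *shrink* $\Sigma$ is to replace it by a non-empty connected open semialgebraic subset. Shrinking does not change $F$. By shrinking we can make a given semialgebraic map Nash, or make a given semialgebraic condition hold everywhere or nowhere. All differentials below are taken along $\Sigma$.

**Lemma 2 (Reflection law).** *Let $A,B$ be non-empty semialgebraic sets and let $\Sigma\subseteq\partial(A\leftleftarrows B)$ be a connected Nash hypersurface with equation $F$. After shrinking $\Sigma$, the vector $\nu=\nabla F$ has no zero on $\Sigma$, and there are Nash maps $c_1,c_2:\Sigma\to\partial A\cup\partial B$ and $\lambda:\Sigma\to\mathbb R$ such that, with $m=(c_1+c_2)/2$,*

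$$c_1-c_2=2\lambda\nu,\tag{R1}$$
$$(x-m)\cdot\nu=0,\tag{R2}$$
$$(x-c_i)\cdot dc_i=0\qquad(i=1,2).\tag{R3}$$

*Proof.* Since $F$ generates the ideal of $\Sigma$, its gradient does not vanish identically there. So we may assume that $\nu$ has no zero.

Put $C=\overline A\cup\overline B$. By continuity, for $x\in\Sigma$ the distances $d(x,A)$, $d(x,B)$ and $d(x,C)$ have a common value $r(x)$. Let $\mathrm{Near}(x)$ be the set of points of $C$ nearest to $x$. It meets $\overline B$. It is also contained in $\partial A\cup\partial B$. This is clear if $r(x)>0$. If $r(x)=0$, then $x\in\overline B$ is a limit of points of $A\leftleftarrows B$, which lie outside $B$, so $x\in\partial B$.

Let $c(x)\in\mathrm{Near}(x)$ be any Nash choice. For fixed $x$, the function $x'\mapsto|x-c(x')|^2$ is minimal at $x'=x$. Hence

$$(x-c)\cdot dc=0,\qquad\text{and so}\qquad d(r^2)=2(x-c)\cdot dx.\tag{1}$$

After shrinking, one of the following three cases holds throughout $\Sigma$.

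*(a) $\mathrm{Near}(x)$ has at least two points.* Shrinking further, take Nash choices $c_1,c_2$ that differ everywhere. By (1), they satisfy (R3) and $(c_1-c_2)\cdot dx=0$. The latter gives (R1) with $\lambda\ne0$. Then $|x-c_1|=|x-c_2|$ gives (R2).

*(b) $\mathrm{Near}(x)=\{c(x)\}$, with $c$ Nash and $(x-c)\cdot\nu=0$.* Take $c_1=c_2=c$ and $\lambda=0$.

*(c) $\mathrm{Near}(x)=\{c(x)\}$, with $c$ Nash and $(x-c)\cdot\nu\ne0$.* We show that this case is impossible. Note that $c(x)\in\overline B$. Fix $x_0\in\Sigma$ and a neighbourhood $U$ of $x_0$ in which $\Sigma$ coincides with $\{F=0\}$. Choose the sign of $F$ so that $\nu(x_0)\cdot(c(x_0)-x_0)<0$. We claim that every $z$ close to $x_0$ has a nearest point in $C$ that belongs to $\overline B$.

Suppose $F(z)\le0$. The map $(x,t)\mapsto x+t(c(x)-x)$ is a local diffeomorphism at $(x_0,0)$, and $F$ decreases with $t$. So $z$ lies on a segment from some $x\in\Sigma$ to $c(x)$, and $c(x)$ is a nearest point for $z$.

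Suppose $F(z)>0$, and let $c'$ be a point of $C$ nearest to $z$. As $z\to x_0$ we have $c'\to c(x_0)$, because $\mathrm{Near}(x_0)$ is a singleton. Fix $t_0\in(0,1)$ so small that the segment from $x_0$ to $x_0+t_0(c(x_0)-x_0)$ lies in $U$ and ends in $\{F<0\}$. For $z$ close to $x_0$, the segment from $z$ to $z+t_0(c'-z)$ has the same two properties. It therefore meets $\Sigma$ in a point $x$. Then $c'\in\mathrm{Near}(x)$, so $c'=c(x)\in\overline B$.

The claim gives $d(z,B)\le d(z,A)$ for all $z$ close to $x_0$. This contradicts $x_0\in\partial(A\leftleftarrows B)$. ∎

**Lemma 3.** *Let $\Sigma$ be a connected Nash hypersurface with equation $F$, such that $\nu=\nabla F$ has no zero on $\Sigma$. Let $c_1,c_2,\lambda$ be Nash maps on $\Sigma$ satisfying (R1)–(R3), and let $P$ be a non-zero real polynomial with $P(c_1)=P(c_2)=0$. If $F$ is circular, then so is $P$.*

*Proof.* Suppose that $F$ is circular and $P$ is not. We expand all the data in Laurent series along $Q$ and compare leading coefficients.

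Let $K$ be the field of functions on $\Sigma$ generated over $\mathbb C$ by $\lambda$ and the coordinates of $x,c_1,c_2$. It is a finite extension of the function field of the projective hypersurface $V$ defined by $F$. The identities (R1)–(R3) and $\nu\cdot dx=0$ hold in $K$ and in its module of differentials. Moreover $\nu\cdot\nu\ne0$ in $K$, because this function is positive on $\Sigma$.

By assumption $Q\subseteq V$, and $Q$ has codimension one in $V$. Let $\widetilde V$ be the normalisation of $V$ in $K$. Let $Y\subseteq\widetilde V$ be a prime divisor mapping onto a component of $Q$. At a general point of $Y$, both $\widetilde V$ and $Y$ are smooth and $Y\to Q$ is a local isomorphism. Choose local coordinates $(\tau,y_1,\dots,y_{n-2})$ there, with $Y=\{\tau=0\}$. This embeds $K$ in $M((\tau))$, where $M$ is the field of meromorphic germs in $y$.

The *order* of a scalar or vector series is the least exponent of $\tau$ occurring in it, with $\operatorname{ord}0=\infty$. In our identities we may replace $d$ by any of the derivations

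$$D=\tau\,\partial/\partial\tau,\qquad\partial_j=\partial/\partial y_j.$$

None of these lowers orders, and $D$ preserves every non-zero order.

We have $x=\tau^{-a}(\xi+O(\tau))$, where $a\ge1$ and $y\mapsto[\xi(y)]$ is a local parametrisation of $Q$. Thus $\xi\cdot\xi=0$. The $n-1$ vectors $\xi,\partial_1\xi,\dots,\partial_{n-2}\xi$ are independent and orthogonal to $\xi$, so they span $\xi^\perp$. Consequently:

$$\text{a vector of }M^n\text{ orthogonal to }\xi\text{ and to every }\partial_j\xi\text{ is a multiple of }\xi.\tag{2}$$

We also record that

$$\tau^aDx=-a\xi+O(\tau),\qquad\tau^a\partial_jx=\partial_j\xi+O(\tau).\tag{3}$$

**Step 1: the normal tends to $\xi$.** By $\nu\cdot dx=0$, (3) and (2), the leading coefficient of $\nu$ is a multiple of $\xi$. We may multiply $\nu$ by a non-zero series and divide $\lambda$ by the same series without affecting our identities. So we assume $\nu=\xi+O(\tau)$. Put $\kappa=\nu\cdot\nu$. This series is non-zero, and its order $s$ satisfies $s\ge1$.

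**Step 2: $c_1$ and $c_2$ have order greater than $-a$.** Suppose not. By symmetry we may assume that

$$c_1=\tau^{-q}(\gamma+O(\tau)),\qquad\gamma\ne0,\qquad q\ge a,\qquad\operatorname{ord}c_2\ge-q.$$

By (R1), $\operatorname{ord}\lambda\ge-q$. By (R1) and (R2),

$$c_1\cdot\nu=x\cdot\nu+\lambda\kappa.$$

Both terms on the right have order greater than $-q$. Hence $\gamma\cdot\xi=0$.

Put $g=x\cdot c_1-\tfrac12c_1\cdot c_1$. By (R3), $dg=c_1\cdot dx$. Since $\gamma\cdot\xi=0$, the series $Dg$ has order greater than $-a-q$. As $D$ preserves negative orders, the same holds for $g$, and hence for $\partial_jg=c_1\cdot\partial_jx$. So $\gamma\cdot\partial_j\xi=0$ for all $j$. By (2), $\gamma$ is a non-zero multiple of $\xi$.

Now $P(c_1)=0$ and $q>0$ give $P_{\rm top}(\gamma)=0$. So $P_{\rm top}$ vanishes on an open part of $Q$. If $n\ge3$, then $Q$ is irreducible. If $n=2$, its two points are conjugate and $P_{\rm top}$ is real. In both cases $x\cdot x$ divides $P_{\rm top}$, contrary to our assumption.

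**Step 3: the order of $\kappa$.** By Step 2, $m$ and $\lambda$ have order greater than $-a$. Therefore

$$\varepsilon:=\tau^a(x-m)=\xi+O(\tau).$$

Choose an index $i$ with $\xi_i\ne0$. Rescale $\nu$ once more, by a factor $1+O(\tau)$, so that $\nu_i=\varepsilon_i$. Put $\eta=\nu-\varepsilon$, so that $\eta_i=0$. Since $\varepsilon\cdot\nu=0$ by (R2), we have

$$\eta\cdot\nu=\kappa,\qquad\varepsilon\cdot\varepsilon=\eta\cdot\eta-\kappa.$$

In particular $\eta\neq0$, and its order $b$ satisfies $1\le b\le s$. Let $\eta_0$ and $\kappa_0$ be the leading coefficients of $\eta$ and $\kappa$.

Consider the squared distance $f=(x-c_1)\cdot(x-c_1)$. Since $x-c_1=\tau^{-a}\varepsilon-\lambda\nu$,

$$\tau^{2a}f=\eta\cdot\eta-\kappa+(\tau^a\lambda)^2\kappa.\tag{4}$$

By (R3) and $\nu\cdot dx=0$, we also have $df=2(x-c_1)\cdot dx=-2\tau^{-a}\eta\cdot dx$. Thus, for $\delta\in\{D,\partial_1,\dots,\partial_{n-2}\}$,

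$$\tau^{2a}\,\delta f=-2\,\eta\cdot(\tau^a\,\delta x).\tag{5}$$

Suppose $b<s$. By (4), the left side of (5) has order greater than $b$. By (3) and (2), $\eta_0$ is a multiple of $\xi$. Its $i$-th coordinate is zero, so $\eta_0=0$, which is absurd.

Hence $b=s$. Then $\eta_0\cdot\xi=\kappa_0$, and (4) shows that $f$ has leading term $-\kappa_0\tau^{s-2a}$. Comparing the coefficients of $\tau^s$ in (5) for $\delta=D$, we obtain

$$(2a-s)\kappa_0=2a\kappa_0.$$

So $s=0$, contradicting Step 1. ∎

*Proof of Theorem 1.* The form $x\cdot x$ is irreducible over $\mathbb R$, so a product of non-circular polynomials is non-circular. This gives closure under the Boolean operations. A semialgebraic set of dimension at most $n-2$ lies in the zero set of a non-zero polynomial not involving $x_n$, and such a polynomial is not circular. In particular singletons are non-circular.

Let $A,B$ be non-circular, and let $P$ be a non-circular polynomial vanishing on $\partial A\cup\partial B$. If $A$ or $B$ is empty, then $A\leftleftarrows B$ has empty boundary. Otherwise, write $\partial(A\leftleftarrows B)$ as a finite union of connected Nash manifolds. Those of dimension at most $n-2$ have just been dealt with. Each one of dimension $n-1$ has a non-circular equation, by Lemmas 2 and 3. The product of all these polynomials shows that $A\leftleftarrows B$ is non-circular. ∎

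**Corollary 1.** *Let $\Delta$ be $\mathbb R^n$ or an $n$-dimensional convex polyhedron in it, $n\ge2$. No set whose boundary contains a non-empty open piece of an $(n-1)$-sphere belongs to $\mathrm{Def}(\Delta)$. This remains true if the traces on $\Delta$ of arbitrary non-circular sets are admitted as primitive concepts.*

*Proof.* The set $\Delta$ is non-circular, and the connectives of $\Delta$ are those of $\mathbb R^n$ followed by intersection with $\Delta$. So all the sets obtained are non-circular. But a polynomial vanishing on an open piece of a sphere is a multiple of $|x-p|^2-r^2$, and is therefore circular. ∎

The corollary covers the RGB cube. The admissible primitive concepts include all ellipsoids other than balls and all semialgebraic sets of dimension at most $n-2$. Passing to infinite dimension does not help either.

**Corollary 2.** *No ball of positive radius is definable in a real inner product space $E$ of dimension at least two.*

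*Proof.* Only the infinite-dimensional case remains. Suppose a formula defines a ball. Let $V\ne0$ be a finite-dimensional subspace containing the centre and the prototypes, and let $W=V\oplus\mathbb Re$ for a unit vector $e\perp V$.

The extension $A$ of any subformula is invariant under the linear isometries that fix $V$ pointwise. So if $v+w\in A$, with $v\in V$ and $w\perp V$, then both points $v\pm|w|e$ lie in $A\cap W$. For any $x\in W$, one of these is at least as close to $x$ as $v+w$ is. Thus $d(x,A)=d(x,A\cap W)$, and restriction to $W$ commutes with the connectives. The formula then defines a ball in $W$, contradicting Corollary 1. ∎

## 4 Definability with Hidden Dimensions

The obstruction of Section 3 concerns hypersurfaces of the ambient space, and it disappears in a hyperplane. Indeed, the concept

$$\{x_{k+1}=0\}\sqcap\big(\{(p,0)\}\leftleftarrows\{x_{k+1}=r\}\big)$$

is the open ball of $\mathbb R^k$ with centre $p$ and radius $r>0$. So for $k\ge2$ a ball needs exactly one hidden dimension. With a second one we obtain everything that Lemma 1 permits.

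**Theorem 2 (Expressive completeness).** *For $k\ge1$ and $S\subseteq\mathbb R^k$, the following are equivalent:*

1. *$S$ is definable with two hidden dimensions;*
2. *$S$ is definable with some finite number of hidden dimensions;*
3. *$S$ is semialgebraic.*

By Lemma 1, only the implication from 3 to 1 needs proof. We use one hidden coordinate to carry out changes of variables, and the other to hold the value of a polynomial.

Put $N=k+2$, and let

$$\mathcal H=\{S\subseteq\mathbb R^{k+1}\mid S\times\{0\}\in\mathrm{Def}(\mathbb R^N)\}.$$

This is a Boolean algebra containing the half-spaces. If $S\in\mathcal H$, then $S\times\mathbb R$ is definable, by Lemma 1.

**Lemma 4.**

1. *$\mathcal H$ is invariant under affine bijections of $\mathbb R^{k+1}$.*
2. *Let $S\in\mathcal H$, and suppose that some coordinate is positive and bounded on $S$. Replacing that coordinate by its reciprocal maps $S$ to a member of $\mathcal H$.*

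*Proof.* Write the points of $\mathbb R^N$ as $(\alpha,w,\beta)$, with $w\in\mathbb R^k$.

1. Intersect $S\times\mathbb R$ with the hyperplane $\beta=\mu\alpha$, and move this hyperplane isometrically onto $\beta=0$. This stretches the first coordinate of $S$ by $\sqrt{1+\mu^2}$. By the singular value decomposition, such stretchings and the similarities generate all affine bijections under composition.

2. By part 1 we may assume that the coordinate is $\alpha$. A point $(\alpha,0,\beta)$ is equidistant from the subspaces $\{\alpha=\beta=0\}$ and $\{w_1=1\}$ iff $\alpha^2+\beta^2=1$. It is equidistant from $\{\beta=0\}$ and $\{\alpha=0,\ w_1=1\}$ iff $\beta^2-\alpha^2=1$. So these two plane conics are definable. Taking cylinders, the following closed sets are definable too:

$$C_1=\{\alpha^2+\beta^2=1,\ \alpha,\beta\ge0\},\qquad C_2=\{\beta^2-\alpha^2=1,\ \alpha,\beta\ge0\}.$$

For $z\ge0$, the unique point of $C_1$ nearest to $(1,w,z)$ is

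$$(\psi_1(z),\,w,\,z\psi_1(z)),\qquad\psi_1(z)=1/\sqrt{1+z^2}.$$

For $z\ge2$, minimising $\beta^2-1+(\beta-z)^2$ shows that the unique point of $C_2$ nearest to $(0,w,z)$ is

$$(\psi_2(z),\,w,\,z/2),\qquad\psi_2(z)=\sqrt{z^2/4-1}.$$

Apply Lemma 1.2 to the subset $C_i\cap(S\times\mathbb R)$ of $C_i$, with $T=\{(1,w,z)\mid z\ge0\}$ or $T=\{(0,w,z)\mid z\ge2\}$ respectively. Then move the hyperplane containing $T$ onto $\beta=0$. This shows that $\mathcal H$ is closed under the two operations

$$S\mapsto\{(z,w)\mid z\ge0,\ (\psi_1(z),w)\in S\},\qquad S\mapsto\{(z,w)\mid z\ge2,\ (\psi_2(z),w)\in S\}.$$

Since $\psi_1(\psi_2(z))=2/z$, their composite replaces $\alpha$ by $2/\alpha$ on any set contained in $\{0<\alpha\le1\}$. Rescaling the coordinate before and after gives the statement. ∎

Let $I=[-1,1]^k$, and let $\mathcal F$ be the set of continuous functions $f:I\to\mathbb R$ whose graphs belong to $\mathcal H$.

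**Lemma 5.** *If $f\in\mathcal F$ and $G$ is a polynomial, then $f+G\in\mathcal F$.*

*Proof.* By Lemma 4, the following operations preserve $\mathcal F$:

- (a) $f\mapsto\mu f+\ell$, for $\mu\ne0$ and $\ell$ affine;
- (b) $f\mapsto1/f$, for $f$ positive;
- (c) $f\mapsto f+\mu/\ell$, for $\ell$ affine and positive on $I$.

For (c), we may assume that $\ell$ is not constant. Make $\ell$ the first coordinate by an affine change of $\mathbb R^k$. Replace this coordinate by its reciprocal, add $\mu$ times the new coordinate to the last one, and undo the first two changes.

Let $f\in\mathcal F$ be positive, and let $\ell$ be affine and positive on $I$. We use a form of Hua's identity:

$$\left(\frac1\ell-\frac1{f+\ell}\right)^{-1}-\ell=\frac{\ell^2}{f}.$$

Every function inverted on the left is positive. Hence (a)–(c) give $\ell^2/f\in\mathcal F$. Combining this with (b), we get $\ell^{2j}f\in\mathcal F$ for all $j\in\mathbb Z$.

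Now let $e=2j+e'$, with $j\ge0$ and $e'\in\{0,1\}$. If both $f$ and $f+\mu\ell^e$ are positive, then

$$f+\mu\ell^e=\ell^{2j}\big(\ell^{-2j}f+\mu\ell^{e'}\big)\in\mathcal F.$$

The positivity assumptions can be removed by adding a large constant to $f$ and subtracting it afterwards.

Finally, the powers $\ell^e$, with $\ell$ positive on $I$, span the polynomials of degree at most $e$. Indeed, a linear functional that annihilates $\ell^e$ for an open set of $\ell$ does so identically in the coefficients of $\ell$, and so annihilates every monomial. ∎

*Proof of Theorem 2.* Let $G$ be a polynomial. Since $0\in\mathcal F$, Lemma 5 gives $G\in\mathcal F$. Reflecting the negative part of its graph gives $|G|\in\mathcal F$. A second use of Lemma 5 gives $|G|-G\in\mathcal F$. Intersecting this last graph with $\mathbb R^k\times\{0\}$, we obtain

$$\{x\in I\mid G(x)\ge0\}\times\{0\}\in\mathcal H.$$

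By Boolean combinations, $S\times\{0\}\in\mathcal H$ for every semialgebraic $S\subseteq I$.

For an arbitrary semialgebraic $S$, cut $\mathbb R^k$ into the $3^k$ products of the intervals $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$. In each piece of $S$, replace $x_i$ by $1/|x_i|$ whenever the $i$-th interval is unbounded. The result is a semialgebraic subset of $I$, and Lemma 4 transforms it back into the original piece. The union of the pieces is $S$, so $S\times\{0\}\in\mathcal H$. ∎

## 5 Definability over Lattice Minspaces

A relation on $\mathbb N$ or $\mathbb Z$ is $\Delta_0$ if it is defined from integer polynomial inequalities by Boolean connectives and quantifiers $\exists v\,(|v|\le t\wedge\dots)$, where $t$ is a polynomial in the other variables. We use two classical facts about relations on $\mathbb N$; see also [7, Chapter V].

- Every $\Delta_0$ relation has a definition in *normal form*: its atoms are $u+v=w$ and $u\cdot v=w$, and its quantifiers are $\exists u\le v$, where the arguments and bounds are variables or numerals [2,8].
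- With numbers written in binary, the $\Delta_0$ relations are exactly those of the *linear time hierarchy*, that is, those decided by alternating Turing machines in linear time with a bounded number of alternations [2,15].

**Theorem 3.** *For $k\geq1$ and $S\subseteq\mathbb N^k$, the following are equivalent:*

1. *$S\times\{0\}^{N-k}\in\mathrm{Def}(\mathbb Z^N)$ for some $N\ge k$;*
2. *$S$ is $\Delta_0$, that is, $S$ belongs to the linear time hierarchy.*

For instance, the set of primes is defined by finitely many prototypes in some lattice. The rescalings of Section 4 are not available in $\mathbb Z^N$, so we simulate quantifiers directly. We start with the atomic formulas.

**Lemma 6.** *$\mathrm{Def}(\mathbb Z^N)$ is invariant under integer translations and contains:*

1. *the half-spaces $\{c\cdot z<0\}$, $c\in\mathbb Z^N$, and hence the coordinate subspaces and their translates;*
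2. *the quadrics $\{\sum_{J}z_j^2-\sum_{J'}z_j^2=4\sum_{J''}c_jz_j\}$, for disjoint index sets $J,J',J''$ and integers $c_j$;*
3. *the inverse image of any definable subset $A$ of a coordinate subspace $L$ under the projection onto $L$.*

*Proof.* The half-space is $\{-c\}\leftleftarrows\{c\}$. The quadric consists of the points equidistant from

$$\{z_j=0\ (j\in J),\ z_j=c_j\ (j\in J'')\}\quad\text{and}\quad\{z_j=0\ (j\in J'),\ z_j=-c_j\ (j\in J'')\}.$$

The inverse image is $\neg(L\leftleftarrows A)$. ∎

Write the points of $\mathbb Z^N$ as $(x,v,t)\in\mathbb Z^k\times\mathbb Z^m\times\mathbb Z^4$. Put $\sigma(x)=x_1+\dots+x_k$ and fix an integer $K\ge1$. An integer $u$ is *small at $x$* if $u^2\le4K\sigma(x)$.

**Lemma 7 (Quantification).** *Let $A\subseteq\mathbb Z^{k+m}$, and let*

$$A'=\{(x,v)\mid(x,u,v_2,\dots,v_m)\in A\text{ for some }u\text{ small at }x\}.$$

*If $A\times\mathbb Z^4$ is definable, then so is $A'\times\mathbb Z^4$.*

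*Proof.* By Lemma 6, the following sets are definable:

$$C=\{v_1^2+t\cdot t=4K\sigma(x)\},\qquad B=C\cap(A\times\mathbb Z^4),\qquad L=\{v_1=0,\ t=0\}.$$

Let $\mathbf 1=(1,\dots,1)\in\mathbb Z^k$. Consider a point $z=(x'+2K\mathbf 1,\,v',\,0)\in L$ with $\sigma(x')\ge0$. Its squared distance from $(x,v,t)\in C$ is

$$|x-x'-2K\mathbf 1|^2+\sum_{j\ge2}(v_j-v_j')^2+4K\sigma(x)=|x-x'|^2+\sum_{j\ge2}(v_j-v'_j)^2+4K\sigma(x')+4K^2k.$$

By Lagrange's four-square theorem, $C$ contains points with $x=x'$ and $v_j=v'_j$ for all $j\ge2$. Their coordinates $v_1$ are exactly the integers small at $x'$. By the displayed formula, these are precisely the points of $C$ nearest to $z$.

As $\mathbb Z^N$ is a minspace, $z\notin C\leftleftarrows B$ iff one of these nearest points lies in $B$, that is, iff $(x',v')\in A'$. Translate $L\setminus(C\leftleftarrows B)$ by $-2K\mathbf 1$ in the coordinates $x$, and intersect with $\{\sigma(x)\ge0\}$. The inverse image of the result under the projection onto $L$ is $A'\times\mathbb Z^4$. ∎

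*Proof of Theorem 3.* *From 1 to 2.* We show by induction that every member of $\mathrm{Def}(\mathbb Z^N)$ is $\Delta_0$. Only the case $A\leftleftarrows B$ with $A,B$ non-empty needs comment. Fix $a_0\in A$. A point of $A$ nearest to $z$ has norm at most $2|z|+|a_0|$, and similarly for $B$. So both quantifiers in

$$\exists y\in A\ \forall y'\in B\ \ \big(|z-y|^2<|z-y'|^2\big)$$

can be bounded by polynomials in $z$.

*From 2 to 1.* The relation $(a_1^2+b_1,\dots,a_k^2+b_k)\in S$ is $\Delta_0$. Let $\varphi(a,b)$ define it in normal form. For $x\in\mathbb N^k$,

$$x\in S\iff\exists a,b\in\mathbb N^k\ \Big(\bigwedge_i\big(x_i=a_i^2+b_i\wedge b_i\le2a_i\big)\wedge\varphi(a,b)\Big).$$

We rewrite the right side as a formula $\theta(x)$ over $\mathbb Z$. Quantifiers over $\mathbb N$ receive the guard $v\ge0$. Each numeral $c$ is replaced by an existentially quantified variable with the guard $v=c$. The non-linear atoms are replaced as follows, using fresh variables $s,s'$:

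$$x_i=a_i^2+b_i\quad\text{by}\quad\exists s\,(s=2a_i\wedge s^2=4x_i-4b_i),$$

$$u\cdot v=w\quad\text{by}\quad\exists s,s'\,(s=u+v\wedge s'=u-v\wedge s^2-s'^2=4w).$$

Every atom of $\theta$ now defines a set that is definable by Lemma 6.

Let $c_0\ge1$ bound the numerals of $\varphi$, and let $x\in\mathbb N^k$ be non-zero. The guards force $a_i,b_i\le2\sqrt{\sigma(x)}$. Hence the variables of $\varphi$ are at most $2c_0\sqrt{\sigma(x)}$, and the auxiliary variables $s,s'$ are at most twice that in absolute value. With $K=4c_0^2$, all these values are small at $x$. So restricting every quantifier to small values does not change the truth value of $\theta(x)$.

Let $v_1,\dots,v_m$ be the bound variables of $\theta$. By induction on subformulas, using Lemma 7 for each variable in the role of $v_1$, the restricted formula defines a member of $\mathrm{Def}(\mathbb Z^{k+m+4})$. Intersect it with $\{x\ge0,\ v=0,\ t=0\}$. The result agrees with $S\times\{0\}^{m+4}$ except possibly at the origin, which we add or remove as a singleton. ∎

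## 6 Conclusion

We have shown that comparisons with prototypes cannot define a ball in a Euclidean space of dimension at least two, whereas with two hidden dimensions they define exactly the semialgebraic sets. Over the lattice minspaces, with the dimension left free, they define exactly the relations of the linear time hierarchy.

The geometry of a single comparison has been studied extensively. Peternell [10] treats bisectors of curves and surfaces, and Ponce and Santibáñez [11] treat conics as equidistant sets. Cifuentes, Ranestad, Sturmfels and Weinstein [4] compute the algebraic boundaries of Voronoi cells of varieties. In one of their examples, the cell of the cusp of a cardioid is a disc. This agrees with Theorem 1, since the cardioid is itself circular.

The mirror property of smooth bisectors is classical, and the importance of the absolute quadric in nearest-point problems is known from the theory of the Euclidean distance degree [5]. What Theorem 1 adds is an invariant that needs no smoothness or general position, and so survives arbitrary iteration. Theorem 2 is similar in spirit to Kempe's universality theorem for linkages [9], where reciprocals are also used to generate polynomials.

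Several questions remain open. We do not know whether one hidden dimension suffices for every semialgebraic set: for $k\ge2$, our results show that the least number that always suffices is one or two. Without hidden dimensions, Theorem 1 gives a necessary condition for definability, and we do not claim that it is sufficient. Finally, the dimension used in Theorem 3 grows with the defining formula, and we do not know whether it can be bounded in terms of $k$ alone.
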